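# Learning Stochastic Block Models from Many Small Networks: A Sharp Threshold on the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a stochastic block model with $K$ blocks from $M$ independent, unlabelled networks of $N$ nodes each, and ask how small $N$ can be if $M$ is to be polynomial in $K$. We answer this for equal-sized blocks and a connectivity matrix with independent entries from any fixed non-degenerate law. There is a sharp threshold at $N_\star=2\log K/I$, where $I$ is the mutual information between an entry and an edge. Above it, $K^2\log K$ networks suffice. Below it, no polynomial number of networks improves on a constant guess. The model nevertheless remains learnable down to $N$ of order $\sqrt{\log K}$, and throughout this window the logarithm of the sample complexity has order $(\log K)^{3/2}$. For $\log K\ll N\le K$, consistent estimation is possible exactly when $MN^2/K^2\to\infty$. As a special case, the threshold size for reconstructing a random graph exactly from polynomially many sampled subgraphs is $2\log_2K$ vertices.

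## 1 Introduction

Relational data often come as many small networks, such as classrooms, villages or subgraphs sampled from a larger graph. A natural description is a common stochastic block model (SBM) [1]: every node has a hidden block, and the probability of an edge depends on the blocks of its endpoints. When there are many blocks, a network meets only a few of them, and nothing indicates which nodes of different networks share a block. It is then unclear whether the networks can be pooled at a reasonable cost.

**Identifiability and statistical guarantees.** Allman, Matias and Rhodes [2] asked for the smallest $N$ at which the law of an $N$-node network determines the model. When the blocks have distinct expected degrees, $2K$ nodes suffice [3], and in general $4K^2-K$ do [4]. Explicit moment inversions appear in [5], and estimation from many small networks with $K$ fixed is treated in [6]. These results do not give a sample size polynomial in $K$. The rates of [7, 8] concern one network with $N\gg K$.

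A second line of work reconstructs a graph from random induced subgraphs, which corresponds to a connectivity matrix with entries in $\{0,1\}$. McGregor and Sengupta [9, 10] show that order $(K/N)^2\log K$ subgraphs suffice for a random graph, also under noise. They align samples along common vertices, and need $N$ to be a power of $K$. When $N\ll\sqrt K$, two samples are typically disjoint. To our knowledge, it has been open whether polynomially many samples suffice in that range, and at what size this stops.

**Contributions.** We locate that size, including its leading constant. With $\nu=\sqrt{\log_2K}$, our results are as follows.

| Nodes per network | Networks needed | Result |
|---|---|---|
| $N\le(2-\varepsilon)\nu$ | more than $\exp(K^{\varepsilon/2})$ | Remark 1 |
| $5\nu\le N\le(1-\varepsilon)N_\star$ | between $K^{(1-\varepsilon)\nu}$ and $K^{5\nu}$ | Theorems 2 and 3 |
| $(1+\varepsilon)N_\star\le N=O(\log K)$ | $K^{2+o(1)}$ | Theorems 1 and 4 |
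| $\log K\ll N\le K$ | order $K^2/N^2$ | Theorem 4 |

Sections 2 and 3 introduce the distances and the model. Section 4 states the results, whose proofs are in the appendices.

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\log$ is the natural logarithm. Connectivity matrices are symmetric with entries in $[0,1]$. A *cell* is an unordered pair of blocks, possibly equal. For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm. Limits are taken as $K\to\infty$, and "w.h.p." means with probability tending to one. We fix $\varepsilon\in(0,1)$. Constants $c,C>0$ may depend on $\varepsilon$ and on the law $\pi$ below.

## 2 Gromov–Wasserstein divergence

Blocks can be recovered only up to relabelling, so our loss is
$$d(\Theta,\Theta')=\min_{g\in\mathfrak S_K}\frac1{K^2}\sum_{a,b}\big(\Theta_{ab}-\Theta'_{g(a)g(b)}\big)^2 .$$
It is easier to construct a random assignment of blocks than a permutation. The semi-relaxed Gromov–Wasserstein divergence [11] allows this:
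$$\mathrm{srGW}(\Theta,\Theta')=\min_{T\ge0,\;T\mathbf 1=\mathbf 1/K}\ \sum_{a,b,a',b'}|\Theta_{ab}-\Theta'_{a'b'}|\,T_{aa'}T_{bb'} .$$
Queric et al. [12] show that a zero-cost plan from a model with distinct rows to itself is a relabelling. We need a quantitative form of this argument.

**Lemma 1.** *Suppose $K^{-1}\sum_b|\Theta_{ab}-\Theta_{a'b}|\ge\Delta$ for all $a\ne a'$. Then every $\Theta'$ satisfies*
$$d(\Theta,\Theta')\le(1+4/\Delta)\big(\mathrm{srGW}(\Theta,\Theta')+1/K\big).$$

*Proof.* See Appendix A.1.

## 3 Stochastic block models

A network $A$ with law $P^N_\Theta$ is generated by drawing labels $Z_1,\dots,Z_N\in[K]$, and then independent edges $A_{ij}\sim\mathrm{Bernoulli}(\Theta_{Z_iZ_j})$ for $i<j$.

**Assumptions.**

- **A1.** The labels are independent and uniform on $[K]$.
- **A2.** The entries $(\Theta_{ab})_{a\le b}$ are independent with a fixed law $\pi$ on $[0,1]$, of mean $p$ and variance $\sigma^2>0$.
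- **A3.** Given $\Theta$, we observe $M$ independent networks from $P_\Theta^N$, without their labels. Both $K$ and $\pi$ are known.

The optimal risk is $R=\inf_{\widehat\Theta}\mathbb E\,d(\Theta,\widehat\Theta)$. It is non-increasing in $N$ and $M$. The constant guess $p$ shows that $R\le\sigma^2$.

**Information in one edge.** Put $\ell(1,\theta)=\theta/p$ and $\ell(0,\theta)=(1-\theta)/(1-p)$. For $\theta\sim\pi$ and $X\mid\theta\sim\mathrm{Bernoulli}(\theta)$, define
$$I=\mathbb E\log\ell(X,\theta)>0,\qquad N_\star=\frac{2\log K}{I}.$$
For example, $I=\log 2-1/2$ when $\pi$ is uniform on $[0,1]$. We will use
$$\log\mathbb E\,\ell(X,\theta)^s\le sI+Cs^2\qquad(|s|\le1/2).\tag{1}$$
Indeed, the expectation equals $\mathbb E\,\ell^{1+s}$ with $X$ and $\theta$ independent. This function of $s$ has value $1$ and derivative $I$ at zero, and a bounded second derivative.

The log-likelihood of a network is within $N\log K$ of that of its best labelling (see [12, Lemma 2] for the formulation through srGW). The true labelling gains about $IN^2/2$ over an Erdős–Rényi graph. These two quantities balance at $N_\star$.

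All our lower bounds end with the following fact.

**Lemma 2.** *Let $E$ be a set of off-diagonal cells. Let $\mathcal L$ be a list of at most $\exp(o(K^2))$ matrices, chosen independently of the entries of $\Theta$ in $E$. Then*
$$\mathbb E\min_{\Theta'\in\mathcal L}d(\Theta,\Theta')\ge2\sigma^2|E|/K^2-o(1).$$

*Proof.* For fixed $\Theta'$ and $g$, the squared errors on $E$ are independent, lie in $[0,1]$, and have mean at least $\sigma^2$. Apply Hoeffding's inequality and a union bound over the $K!\,|\mathcal L|$ choices. ∎

## 4 Learning from small networks

### 4.1 Above the threshold

Put $n=\lceil(1+\varepsilon/2)N_\star\rceil+1$.

**Known connectivity.** Let $\mathrm{err}(\Theta)$ be the smallest error probability for guessing $Z_1$ from $\Theta$ and one network on $n$ nodes.

**Lemma 3.** $\mathbb E\,\mathrm{err}(\Theta)\to0$.

**Unknown connectivity.** The decoder depends on $\Theta$, so the learner cannot use it directly. However, two decodable models with nearby laws must be close. The next lemma holds for arbitrary matrices.

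**Lemma 4.** *For all $\Theta,\Theta'$,*
$$\mathrm{srGW}(\Theta,\Theta')\le4\,\mathrm{err}(\Theta)+2\,\mathrm{err}(\Theta')+2\,\mathrm{TV}\big(P^{n+1}_\Theta,P^{n+1}_{\Theta'}\big).$$

It therefore suffices to estimate the law of a network within the class of decodable models.

**Theorem 1.** *If $N\ge(1+\varepsilon)N_\star$ and $M\ge K^2\log K$, then $R\to0$.*

*Proof.* See Appendix A.

### 4.2 Below the threshold

Below $N_\star$, the law of a network depends on $\Theta$ through far fewer than $K^2$ bits, up to a superpolynomially small error.

**Lemma 5.** *Let $N\le(1-\varepsilon)N_\star$. There are a function $Y=Y(\Theta)$ taking at most $\exp(o(K^2))$ values, and laws $\widetilde P_y$, such that*
$$\mathbb E\,\mathrm{TV}\big(P^N_\Theta,\widetilde P_Y\big)\le K^{-(1-3\varepsilon/4)\nu+O(1)} .$$

The proof combines a Hoeffding decomposition with a truncated second moment, a technique used for graph testing in [13, 14]. Here the truncation must also preserve the cancellations of the decomposition.

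**Theorem 2.** *If $N\le(1-\varepsilon)N_\star$ and $M\le K^{(1-\varepsilon)\nu}$, then $R\to\sigma^2$.*

*Proof.* See Appendix B.

When $\pi$ is uniform on $\{0,1\}$, the matrix $\Theta$ is a random graph with loops, a network is a subgraph sampled with replacement, and $N_\star=2\log_2K$. This is also the size at which a random graph stops containing an independent random graph as an induced subgraph [15].

**Corollary 1.** *Let $\pi$ be uniform on $\{0,1\}$. If $N\ge2(1+\varepsilon)\log_2K$, then $K^7$ samples determine $\Theta$ exactly, up to relabelling, w.h.p. If $N\le2(1-\varepsilon)\log_2K$, no polynomial number of samples does.*

*Proof.* The second statement follows from Theorem 2. For the first, see Appendix A.5.

### 4.3 Learning without decoding

The order of the exponent in Theorem 2 is optimal, even for much smaller networks.

**Theorem 3.** *If $N\ge5\nu$ and $M\ge K^{5\nu}$, then $R\to0$.*

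*Proof.* See Appendix C.

We build approximate indicators of blocks from rooted subgraph densities, as Lovász and Sós [16] do exactly. Their stability comes from the near-orthogonality of signed subgraph counts, an idea also used in graph matching [17, 18].

**Remark 1.** The order $\nu$ of the network size cannot be lowered. If $N\le(2-\varepsilon)\nu$, there are at most $K^{2-\varepsilon}$ possible networks. Their histogram is sufficient and takes at most $(M+1)^{K^{2-\varepsilon}}$ values. Lemma 2 gives $R\to\sigma^2$ for every $M\le\exp(K^{\varepsilon/2})$.

### 4.4 Larger networks

For larger $N$ we minimize, over $\Theta'$ and the labellings $z'_t\in[K]^N$ of all networks,
$$\sum_{t}\sum_{i<j}\big(A^{(t)}_{ij}-\Theta'_{z'_{ti}z'_{tj}}\big)^2.\tag{2}$$
This pools the least squares estimator of [7]. It is also a hard-assignment srGW barycenter, studied for one network in [8, 12] and related to the barycenters of [19].

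**Theorem 4.** *Let $2\le N\le K$. If $R\to0$, then $MN^2/K^2\to\infty$. Conversely, if $N/\log K\to\infty$ and $MN^2/K^2\to\infty$, then $R\to0$. This is achieved by minimizing (2) on a subsample of the networks.*

*Proof.* See Appendix D.

## 5 Conclusion and perspectives

A random block model becomes learnable from networks of order $\sqrt{\log K}$ nodes, but polynomially learnable only at $2\log K/I$ nodes. We have not determined the constant in the exponent between these sizes, nor the logarithmic factors in $M$ just above the threshold. Our estimators use exhaustive search, and the size needed by polynomial-time algorithms remains open.

## Appendix A. Proofs above the threshold

### A.1 Proof of Lemma 1

Take an optimal plan $T$ and draw each $g(a)$ independently from the law $KT_{a\cdot}$. Some outcome satisfies
$$K^{-2}\sum_{a,b}|\Theta_{ab}-\Theta'_{g(a)g(b)}|\le\kappa:=\mathrm{srGW}(\Theta,\Theta')+1/K,$$
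where $1/K$ accounts for the terms $a=b$.

Call $a$ good if the average error in row $a$ is below $\Delta/2$. At most a fraction $2\kappa/\Delta$ of the rows are not good. By the triangle inequality, $g$ is injective on good rows. Extending this restriction to a permutation affects at most a fraction $4\kappa/\Delta$ of the entries. Finally, squared errors are at most absolute errors. ∎

### A.2 Recovery of the labels (Lemma 3)

The true labelling $z$ is injective w.h.p., and we condition on such a $z$. For a pair $e=\{i,j\}$, write $z(e)=\{z_i,z_j\}$. The variables $(A_e,\Theta_{z(e)})$ are then independent copies of $(X,\theta)$.

Fix $\delta>0$, and then a sufficiently small $\eta\in(0,\delta)$. Call an injective labelling $z'$ *plausible* if
$$\sum_{e\cap J\ne\emptyset}\big(\log\ell(A_e,\Theta_{z'(e)})-I\big)\ge-\eta n^2\quad\text{for all }J\subseteq[n],\tag{3}$$
$$\sum_e(A_e-p)(\Theta_{z'(e)}-p)\ge\sigma^2\tbinom n2-\eta n^2.\tag{4}$$
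By (1) and Hoeffding's inequality, each of these $2^n+1$ conditions fails for $z$ with probability at most $e^{-c\eta^2n^2}$. Thus $z$ is plausible w.h.p. We show that every plausible labelling is close to $z$.

*New labels.* Let $J$ be the set of nodes whose $z'$-label is not used by $z$, and let $j=|J|$. The entries $\Theta_{z'(e)}$ with $e\cap J\ne\emptyset$ are independent of one another and of $A$. The product of their likelihood ratios therefore has mean one. There are at least $j(n-1)/2$ such pairs, so by Markov's inequality (3) has probability at most
$$e^{\eta n^2-Ij(n-1)/2}\le e^{\eta n^2}K^{-(1+\varepsilon/2)j}.$$
At most $(n+1)^nK^j$ labellings have $j$ new labels, and $n$ has order $\log K$. For small $\eta$, w.h.p. no plausible labelling has $j\ge\delta n$.

*Reused labels.* Suppose $j<\delta n$, and remove from the sum in (4) the pairs meeting $J$. This changes it by at most $\delta n^2$. The remaining sum depends on $z'$ only through one of at most $(n+1)^n$ partial injections of $[n]$.

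If $z'$ is correct on $u$ nodes, the mean of that sum is
$$\sigma^2\,\#\{e:z'(e)=z(e)\}\le\sigma^2\big(\tbinom u2+n\big).$$
Each variable $(A_e,\Theta_{z(e)})$ affects at most two terms. By the bounded differences inequality, w.h.p. all these sums are within $\eta n^2$ of their means. Condition (4) then forces $u\ge(1-C\delta)n$.

Choosing any plausible labelling gives an expected error fraction at most $C\delta+o(1)$. By exchangeability, $\mathbb E\,\mathrm{err}(\Theta)$ obeys the same bound. Let $\delta\to0$. ∎

### A.3 Proof of Lemma 4

For $i=1,2$, apply optimal decoders for $\Theta$ and $\Theta'$ to the subnetwork on $\{i,3,\dots,n+1\}$. Call their guesses for node $i$ respectively $\widehat Z_i$ and $\widehat Z_i'$. Put
$$h=\Theta_{\widehat Z_1\widehat Z_2},\qquad h'=\Theta'_{\widehat Z'_1\widehat Z'_2},\qquad s=\operatorname{sign}(h-h').$$
None of these statistics uses $A_{12}$. Hence
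$$|\mathbb E_\Theta\, s(A_{12}-h)|=|\mathbb E_\Theta\, s(\Theta_{Z_1Z_2}-h)|\le2\,\mathrm{err}(\Theta).$$
Likewise $|\mathbb E_{\Theta'}s(A_{12}-h')|\le2\,\mathrm{err}(\Theta')$. Replacing $\mathbb E_{\Theta'}$ by $\mathbb E_\Theta$ costs at most $2\tau$, where $\tau$ is the total variation distance in the statement.

Subtracting gives $\mathbb E_\Theta|h-h'|\le2\,\mathrm{err}(\Theta)+2\,\mathrm{err}(\Theta')+2\tau$. Consequently,
$$\mathbb E_\Theta\big|\Theta_{Z_1Z_2}-\Theta'_{\widehat Z_1'\widehat Z_2'}\big|\le4\,\mathrm{err}(\Theta)+2\,\mathrm{err}(\Theta')+2\tau .$$

Condition on the labels of nodes $3,\dots,n+1$ and on the edges among them. The pairs $(Z_i,\widehat Z_i')$, $i=1,2$, are then independent with a common law whose first marginal is uniform. That law is an admissible plan. The left side is thus an average of costs of admissible plans, and is at least $\mathrm{srGW}(\Theta,\Theta')$. ∎

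### A.4 Proof of Theorem 1

We use the minimum distance estimate [20, Chapters 6–7]. Given a finite family $\mathcal P$ and $M$ samples from any law $P$, it selects $\widehat P\in\mathcal P$ with
$$\mathbb E\,\mathrm{TV}(\widehat P,P)\le3\min_{P'\in\mathcal P}\mathrm{TV}(P',P)+C\sqrt{\log(2|\mathcal P|)/M}.\tag{5}$$

By Lemma 3, there is $\eta_K\to0$ such that $\Theta$ lies w.h.p. in $\mathcal D=\{\Theta':\mathrm{err}(\Theta')\le\eta_K\}$. Choose a subset of $\mathcal D$, of size at most $(n^3+1)^{K^2}$, that approximates every member of $\mathcal D$ entrywise within $n^{-3}$. Such an approximation changes the law on $n+1$ nodes by $O(1/n)$ in total variation.

Keep $n+1$ nodes of each network and apply (5) to this subset. Its logarithmic size is $O(K^2\log\log K)=o(M)$. We obtain $\widehat\Theta\in\mathcal D$ whose law is w.h.p. $o(1)$-close to the truth. Lemma 4 gives $\mathrm{srGW}(\Theta,\widehat\Theta)\to0$ in probability.

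Independent $\theta,\theta'\sim\pi$ satisfy $\mathbb E|\theta-\theta'|\ge2\sigma^2$. By Hoeffding's inequality, Lemma 1 therefore applies w.h.p. with $\Delta=\sigma^2$. Since $d\le1$, the risk tends to zero. ∎

### A.5 Exact reconstruction (Corollary 1)

Here $n\ge(2+\varepsilon)\log_2K$. Call a graph on $[n]$ a *frame* for a binary matrix $\Theta$ if exactly one labelling $z$ produces it, and the $K$ signatures $(\Theta_{az_i})_{i\le n}$, $a\in[K]$, are distinct.

A sampled graph is a frame w.h.p. Indeed, for small $\delta'>0$, a binomial tail bound over the $K^2$ pairs shows that all signatures are at Hamming distance at least $\delta'n$. Also, no two nodes have identical edges to the remaining nodes, so every labelling that produces the graph is injective.

Any such labelling is plausible in the sense of A.2, and hence correct on $(1-C\delta)n$ nodes. A wrong label would have the same signature as the right one on all these nodes. This is impossible when $C\delta<\delta'$.

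Thus $\Theta$ lies w.h.p. in the class of binary matrices for which frames have probability at least $0.9$. Take two members that are not relabellings of one another, and let $\tau$ be the total variation distance between their laws on $n+2$ nodes.

Their common frames have probability $K^{-n}$ each under both models, and total probability at least $0.8-\tau$. Given a frame, the signatures of two further nodes and the edge between them are uniform on a set of $K^2$ triples. This set determines the matrix up to relabelling, so the two conditional laws are at distance at least $K^{-2}$.

It follows that $\tau\ge(0.8-\tau)K^{-2}$, and so $\tau\ge1/(2K^2)$. The class has at most $2^{K^2}$ members. For $M=K^7$, the error in (5) is $O(K^{-5/2})$, which proves the claim. ∎

## Appendix B. Proofs below the threshold

Put $v=\lfloor(2-\varepsilon)\nu\rfloor$.

### B.1 Decomposition of the likelihood

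Partition the nodes into *groups* with equal labels. If there are $N-r$ groups, say that there are $r$ collisions. The probability of at least $r$ collisions is at most $(N^2/K)^r$.

Fix a partition with $r\le v$. The labels of its groups form a uniformly random injection $z$. For a pair $e$ of groups, possibly equal, let $X_e$ be the vector of edges between them. Call $e$ *simple* if it consists of two distinct singleton groups. The other pairs contain at most $2rN=o(\log^2K)$ edges in total.

Let $Q$ be the law of the network given the partition, averaged over $\Theta$. The $X_e$ are independent under $Q$. Define
$$\ell_e(z)=\frac{\mathbb P(X_e\mid\Theta_{z(e)})}{Q(X_e)},\qquad \ell_U(z)=\prod_{e\subseteq U}\ell_e(z),$$
where $U$ is a set of groups. Each $\ell_e$ has mean one when integrated over its entry of $\Theta$, and also when integrated over $X_e\sim Q$.

If $X_e$ has $k$ coordinates, then $\ell_e\le C^k$. This holds because every outcome of positive $Q$-probability has probability at least $c^k$, whether $\pi$ charges $(0,1)$ or is supported on $\{0,1\}$.

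The density of the network with respect to $Q$, given the partition and $\Theta$, is $\sum_SL_S$, where
$$L_S=\mathbb E_z\Psi_S(z),\qquad\Psi_S(z)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\ell_U(z).$$
For $i\in S\setminus U$, integrating over row $z_i$ of $\Theta$ turns $\ell_{U\cup\{i\}}(z)$ into $\ell_U(z)$. Therefore
$$\Psi_S(z)\text{ integrates to zero over row }z_i,\quad\text{for each }i\in S.\tag{6}$$
Below, $\|\cdot\|_1$ is the norm of $L^1(Q)$, and $w=|S|$.

### B.2 Small sets

Let $z,z'$ be independent injections. By (6), $\mathbb E_\Theta\Psi_S(z)\Psi_S(z')$ vanishes unless $z(S)=z'(S)$. This event has probability at most $(w/K)^w$. Also $|\Psi_S|\le2^wC^{(w+r)^2}$. After enlarging $C$, Cauchy–Schwarz gives
$$\mathbb E\|L_S\|_1\le C^{(w+r)^2}K^{-w/2}.\tag{7}$$

### B.3 Large sets

We show that for every fixed $\delta>0$ there is $c_\delta>0$ such that
$$\mathbb E\|L_S\|_1\le e^{-c_\delta\log^2K}\qquad\text{whenever }w\ge\delta\log K.\tag{8}$$

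Take a small $\beta\in(0,\delta)$, to be fixed below, and put $\eta=\varepsilon\beta/4$. Choose $J\subseteq S$ with $|J|=j=\lceil\beta\log K\rceil$. We truncate only outside $J$. Let $\mathcal E(z)$ be the event that
$$\log\ell_B(z)\le I|B|^2/2+\eta\log^2K\quad\text{for every }B\subseteq S\setminus J,$$
and put $\widetilde\Psi(z)=\mathbf 1_{\mathcal E(z)}\Psi_S(z)$.

*Cost of truncation.* Tilting the product law of $\Theta$ and $Q$ by $\ell_U(z)$ gives a probability measure under which the pairs remain independent. A simple pair inside $U$ satisfies (1). A simple pair not inside $U$ satisfies $\mathbb E\ell_e^s\le1$ for $s\in(0,1/2]$. The non-simple pairs contribute at most $o(\log^2K)$ to $\log\ell_B$.

Chernoff's bound with a small constant $s$ gives
$$\mathbb E_\Theta\mathbb E_Q\big[\ell_U(z)\mathbf 1_{\mathcal E(z)^c}\big]\le2^N\exp\big(-\tfrac12s\eta\log^2K+Cs^2N^2\big)\le e^{-c\log^2K}.$$
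Since $2^N=K^{O(1)}$, summing over $U$ yields $\mathbb E\|L_S-\mathbb E_z\widetilde\Psi(z)\|_1\le e^{-c\log^2K}$.

*Second moment.* For two injections, put $B=\{i\in S:z_i\in z'(S)\}$ and $k=|B|$.

Suppose some $i\in J$ is outside $B$. Neither $\mathcal E(z)$ nor $\widetilde\Psi(z')$ depends on row $z_i$. By (6), $\mathbb E_\Theta\widetilde\Psi(z)\widetilde\Psi(z')=0$.

Otherwise $k\ge j$. We then bound $|\widetilde\Psi(z)\widetilde\Psi(z')|$ by the sum of at most $4^N$ terms $\mathbf 1_{\mathcal E(z)}\ell_U(z)\ell_{U'}(z')$. On $\mathcal E(z)$,
$$\ell_{U\cap B}(z)\le C^{jk+2rN}\exp\big(Ik^2/2+\eta\log^2K\big).$$
The other factors of $\ell_U(z)$ use distinct entries that do not occur in $\ell_{U'}(z')$. They integrate to one, and then so does $\ell_{U'}(z')$.

An overlap of size $k$ has probability at most $(2N^2/K)^k$. The hypothesis on $N$ gives $Ik^2/2\le(1-\varepsilon)k\log K$. Hence
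$$\mathbb E_\Theta\mathbb E_Q\big(\mathbb E_z\widetilde\Psi(z)\big)^2\le e^{(\eta+o(1))\log^2K}\sum_{k\ge j}\big(2N^2C^jK^{-\varepsilon}\big)^k .$$
Choose $\beta$ so that $2N^2C^j\le K^{\varepsilon/2}$ for large $K$. The right side is then at most $\exp(-(\varepsilon\beta/4-o(1))\log^2K)$. This proves (8).

### B.4 Proofs of Lemma 5 and Theorem 2

For each partition with $r\le v$, retain the terms with $|S|\le v-r$. Use (7) for $w<\delta\log K$ and (8) for larger $w$. There are at most $N^w$ sets of size $w$, and $C^{2r^2}=K^{O(1)}$. For small $\delta$ we also have $NC^{2w}\le K^{\varepsilon/8}$ in the first range. Thus
$$\sum_{|S|>v-r}\mathbb E\|L_S\|_1\le K^{-(1-\varepsilon/4)(v-r)/2+O(1)} .$$

Let $\mu_\Theta$ be the signed measure obtained by averaging the retained terms over partitions, and discarding partitions with $r>v$. The bound on collisions gives
$$\mathbb E\sum_A|P_\Theta^N(A)-\mu_\Theta(A)|\le K^{-(1-\varepsilon/4)v/2+O(1)}\le K^{-(1-3\varepsilon/4)\nu+O(1)}.$$

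Every retained term involves at most $v$ nodes. So $\mu_\Theta$ is a linear function of the probabilities of graphs on at most $v$ nodes, conditional on their partitions into groups. There are at most $v^{v+1}2^{v^2/2}\le K^{2-\varepsilon}$ such probabilities.

Let $Y$ record them to precision $e^{-\log^3K}$. It takes $\exp(o(K^2))$ values, and determines $\mu_\Theta$ up to total error $3^N2^{v^2}e^{-\log^3K}$, which is negligible. For each $y$, pick a representative $\Theta_y$ and let $\widetilde P_y$ be a probability measure closest to $\mu_{\Theta_y}$. The triangle inequality proves Lemma 5.

If $M\le K^{(1-\varepsilon)\nu}$, replacing the data by $M$ samples from $\widetilde P_Y$ changes any risk by $o(1)$. Conditional on the auxiliary randomness used to generate these samples, an estimator is a function of $Y$. Lemma 2, with all off-diagonal cells, gives $R\ge\sigma^2-o(1)$. ∎

## Appendix C. Proof of Theorem 3

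Put $m=\lceil3\nu/2\rceil$ and $\zeta_{ab}=(\Theta_{ab}-p)/\sigma$. We use $3m+1\le5\nu$ nodes of each network. Note that $C^{m^2}=K^{O(1)}$ and $m^{O(m)}=K^{o(1)}$.

### C.1 Rooted subgraph densities

Let $\mathcal F$ contain one graph from each isomorphism class of graphs $F$ on $[m]$ with the following properties.

1. $F$ has no nontrivial automorphism, all degrees lie in $[m/3,2m/3]$, and independent sets have size at most $3\log_2m$.
2. After deleting any set of at most $\sqrt m$ vertices, the graph is connected.
3. After such a deletion, merge any nonempty family of disjoint pairs of vertices. Then some merged vertex is joined to another vertex of the quotient by exactly one edge.

The first two properties are standard for $G(m,1/2)$. For the third, fix the deletion and $j$ pairs. There are at least $jm/5$ relevant pairs of quotient vertices. Each is joined by exactly one edge with probability at least $1/4$, independently. The total failure probability is at most
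$$(m+1)^{\sqrt m}\sum_{j\ge1}m^{2j}(3/4)^{jm/5}=o(1).$$
Therefore $|\mathcal F|\ge2^{\binom m2-1}/m!\ge K^{9/8-o(1)}$.

Define vectors $\Phi_F\in\mathbb R^K$ and a matrix $G$ by
$$\Phi_F(a)=K^{-m/2}\sum_{z\in[K]^m}\prod_{i}\zeta_{az_i}\prod_{ij\in F}\zeta_{z_iz_j},\qquad G=\frac1{|\mathcal F|}\sum_F\Phi_F\Phi_F^\top .$$

**Lemma C.1.** $\mathbb E\|G-\mathrm{Id}\|_2^2=o(K)$.

*Proof.* Expand a product of $q\in\{2,4\}$ factors $\Phi_F(\cdot)$, with root labels in $\{a,b\}$. There are $q$ copies of graphs and $qm$ non-root vertices, which we call *slots*. A *pattern* records which slots have equal labels, and which carry $a$ or $b$. There are $K^{o(1)}$ patterns.

Suppose a pattern uses $qm/2-k$ labels outside $\{a,b\}$. Its contribution is $(1+o(1))K^{-k}$ times a moment of the $\zeta$'s. This moment has size at most $K^{O(1)}$, and vanishes if some cell is used exactly once. For a large constant $k_0$, patterns with $k\ge k_0$ therefore contribute $O(K^{-2})$.

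Consider a pattern with $k<k_0$ and nonzero moment. Call a slot *single* if its label is outside $\{a,b\}$ and occurs once, and *regular* if it is outside $\{a,b\}$ and occurs twice. In the count defining $k$, a single slot contributes $-1/2$, a regular slot contributes $0$, and every other slot contributes at least $1/6$.

The single slots of a copy form an independent set. There are thus $O(\log m)$ single slots, and $O(\log m)$ non-regular slots in all. Delete the non-regular slots and apply property 3. It shows that two regular slots with the same label cannot lie in one copy, since some cell would then be used once. It follows that there are no single slots: a single slot has a regular neighbour, and the cell of that edge would be used once.

Hence $k\ge0$, and at most $6k$ slots are non-regular. Edges avoiding these slots use each cell at most twice. The moment is therefore at most $C^{km}=K^{o(1)}$ in absolute value. In particular, patterns with $k\ge2$ contribute at most $K^{-2+o(1)}$.

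Call two regular slots with the same label *partners*. Adjacent regular slots must have adjacent partners in one other copy. By property 2, the copies are matched in pairs, and partnership is an isomorphism between their regular parts.

*Diagonal entries.* When $a=b$, patterns with $k\ge1$ contribute $o(1)$. For $k=0$, matched graphs are equal and partnership is the identity. Uniformly in $F,F'$,
$$\mathbb E\Phi_F(a)^2=1+o(1),\qquad\mathbb E\Phi_F(a)^2\Phi_{F'}(a)^2=1+2\cdot\mathbf 1_{F=F'}+o(1).$$
Thus $\mathbb E(G_{aa}-1)^2=o(1)$.

*Off-diagonal entries.* Let $a\ne b$, and consider the copies $(F,a),(F,b),(F',a),(F',b)$ with $k\le1$. Suppose two matched copies have different roots. For each of their at least $m-6$ shared labels $x$, both cells $\{a,x\}$ and $\{b,x\}$ must be used again. This requires slots labelled $a$ and $b$. Each such slot contributes $1/2$ to $k$, so there is exactly one of each. But a slot has at most $2m/3<m-6$ neighbouring slots, a contradiction.

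So $(F,a)$ is matched with $(F',a)$. Then $F$ and $F'$ have isomorphic induced subgraphs on $m-6$ vertices, which leaves $K^{o(1)}$ choices of $F'$ for each $F$. Consequently,
$$\mathbb EG_{ab}^2\le K^{-2+o(1)}+K^{o(1)}/|\mathcal F|=o(1/K).$$
Summing over the entries proves the lemma. ∎

### C.2 From nearby laws to nearby matrices

W.h.p., $\|G-\mathrm{Id}\|_2^2=o(K)$ and $\|\zeta\|_{\rm op}\le C_1\sqrt K$. The second bound holds for symmetric matrices with independent, bounded, centred entries [21, Section 4.4]. Fix such a $\Theta$.

Let $H$ be the spectral projector of $G$ onto eigenvalues at least $1/2$. Let $G^+$ be the inverse of $G$ on that space, extended by zero. Then $\|H-\mathrm{Id}\|_2^2=o(K)$.

On a network with nodes $0,\dots,m$, define
$$\varphi_F=K^{m/2}\prod_i\frac{A_{0i}-p}\sigma\prod_{ij\in F}\frac{A_{ij}-p}\sigma,\qquad f_a=\frac1{|\mathcal F|}\sum_F(G^+\Phi_F)_a\,\varphi_F.$$
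Since $\mathbb E_\Theta[\varphi_F\mid Z_0=b]=\Phi_F(b)$, we have $\mathbb E_\Theta[f_a\mid Z_0=b]=H_{ab}$. Moreover,
$$|\mathcal F|^{-1}\sum_F(G^+\Phi_F)_a^2=G^+_{aa}\le2,$$
so $|f_a|\le K^{m/2+O(1)}$.

Let $\Theta'$ be another matrix, with $\zeta'=(\Theta'-p)/\sigma$ taken entrywise. Suppose that $\|\zeta'\|_{\rm op}\le C_1\sqrt K$ and
$$\mathrm{TV}\big(P_\Theta^{3m+1},P_{\Theta'}^{3m+1}\big)\le K^{-3m/2-C_2}.\tag{9}$$
Put $V_{ab}=\mathbb E_{\Theta'}[f_a\mid Z_0=b]$. We compare the expectations of three statistics under the two models:

- the product of $f_a$ and $f_{a'}$ on subnetworks sharing only their root;
- the product of three copies of $f_a$ sharing only their root;
- the product of $f_a$ and $f_{a'}$ on disjoint subnetworks with roots $0,0'$, multiplied by $(A_{00'}-p)/\sigma$.

For a large constant $C_2$, this gives, with entrywise errors at most $K^{-2}$,
$$VV^\top\approx H,\qquad\sum_bV_{ab}^3\approx\sum_bH_{ab}^3,\qquad V\zeta'V^\top\approx H\zeta H.$$

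The first relation implies $\|V\|_{\rm op}\le1+o(1)$. By the second, $\sum_bV_{ab}^3=1-o(1)$ for all but $o(K)$ rows. Since
$$\sum_bV_{ab}^3\le\big(\max_bV_{ab}\big)\sum_bV_{ab}^2,$$
each such row is $o(1)$-close to a standard basis vector. These basis vectors are distinct, by the operator norm bound. Hence $\|V-\Pi\|_2^2=o(K)$ for some permutation matrix $\Pi$.

The third relation now gives
$$\|\zeta-\Pi\zeta'\Pi^\top\|_2\le C\sqrt K\big(\|H-\mathrm{Id}\|_2+\|V-\Pi\|_2\big)+K^{-1}=o(K).$$
Thus $d(\Theta,\Theta')=o(1)$, uniformly over all such $\Theta'$.

### C.3 The estimator

Among matrices with $\|\zeta'\|_{\rm op}\le C_1\sqrt K$, choose one whose law on $3m+1$ nodes is closest in total variation to the empirical law. There are $K^{O(1)}$ possible networks of this size, so the expected error of the empirical law is at most $K^{O(1)}M^{-1/2}\le K^{-5\nu/2+O(1)}$. The right side of (9) is $K^{-9\nu/4-O(1)}$. Therefore (9) holds w.h.p., and $R\to0$. ∎

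## Appendix D. Proof of Theorem 4

Put $\gamma=MN(N-1)/K^2$, the expected number of observations in an off-diagonal cell.

### D.1 Necessity

One network meets a given off-diagonal cell with probability at most $\min\{N(N-1)/K^2,\,3/4\}$. The cell is therefore unobserved with probability at least $e^{-2\gamma}$. Condition on all labels and apply Lemma 2 to the unobserved cells. This gives $R\ge\sigma^2e^{-2\gamma}-o(1)$.

### D.2 Sufficiency

By discarding networks, we may assume that $\gamma\to\infty$ and $\gamma\log K/N\to0$. Then $MN\log K=o(K^2)$.

Let $\mathcal O$ be the set of observations $o=(t,\{i,j\})$, so $|\mathcal O|=\gamma K^2/2$. Let $(\widehat\Theta,\widehat z)$ minimize (2). Write $c(o)$ and $\widehat c(o)$ for the true and fitted cells. Below, "most" means all but a fraction $o(1)$, and the estimates hold w.h.p.

The number $n_c$ of observations in an off-diagonal cell has mean $\gamma$ and variance at most $4\gamma$. Hence
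$$\sum_{c\text{ off-diagonal}}|n_c-\gamma|=o(|\mathcal O|).\tag{10}$$
In particular, the set $\mathcal O'$ of observations in off-diagonal cells with $n_c\le2\gamma$ contains most observations.

**Step 1: the fitted probabilities are accurate.** Put $x=(\Theta_{c(o)})_o$ and $\widehat x=(\widehat\Theta_{\widehat c(o)})_o$. Optimality gives $\|\widehat x-x\|^2\le2\langle A-x,\widehat x-x\rangle$.

Given $\Theta$ and the true labels, $\widehat x-x$ lies in one of $K^{MN}$ fixed subspaces of dimension at most $K^2+1$. As in [7], Hoeffding's inequality on $1/2$-nets of their unit spheres yields
$$\|\widehat x-x\|^2=O(K^2+MN\log K)=o(|\mathcal O|).\tag{11}$$

**Step 2: fitted cells correspond to true cells.** Fix the true labels and a candidate labelling $z'$. Let $D_{z'}$ be the distance in $\mathbb R^{\mathcal O'}$ from $x$ to the vectors that are constant on the cells of $z'$. It is a convex, $\sqrt{2\gamma}$-Lipschitz function of the independent entries of $\Theta$.

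Talagrand's inequality [22] implies that a nonnegative convex $L$-Lipschitz function of independent $[0,1]$-valued variables is within $CL(1+u)$ of its root mean square, with probability at least $1-4e^{-u^2}$. Take $u^2=2MN\log K$. Simultaneously for all $z'$,
$$D_{z'}\ge(\mathbb ED_{z'}^2)^{1/2}-o\big(|\mathcal O|^{1/2}\big).$$

Let $n_{cc'}$ count the observations of $\mathcal O'$ with true cell $c$ and candidate cell $c'$, and put $n'_{c'}=\sum_cn_{cc'}$. Summing over nonempty candidate cells,
$$\mathbb ED_{z'}^2=\sigma^2\sum_{c'}\Big(n'_{c'}-\sum_c\frac{n_{cc'}^2}{n'_{c'}}\Big)\ge\sigma^2\sum_{c'}\Big(n'_{c'}-\max_cn_{cc'}\Big).$$

Together with (11), this shows that some map from fitted cells to true cells sends $\widehat c(o)$ to $c(o)$ for most $o$. By (10), its image contains most true cells. Its domain has only $\binom{K+1}2$ elements, so most true cells have exactly one preimage.

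Call that preimage $h(c)$, and put $h(c)=\emptyset$ otherwise. Then $h$ is injective where nonempty, and
$$\widehat c(o)=h(c(o))\quad\text{for most }o.\tag{12}$$

**Step 3: a discrepancy bound.** For $\phi:[K]^2\to\{0,1\}$, let $\bar\phi(a)$ be the average of $\phi(a,b)$ over $b\ne a$. We claim that, uniformly over $\phi$ and over arrays $\psi_{ti}\in\{0,1\}$,
$$\sum_t\sum_{i,j:\,Z_{ti}\ne Z_{tj}}\psi_{ti}\big(\phi(Z_{ti},Z_{tj})-\bar\phi(Z_{ti})\big)=o(|\mathcal O|).\tag{13}$$

Fix $a$ and condition on the nodes labelled $a$. Suppose there are $k_t$ of them in network $t$. The terms with $Z_{ti}=a$ involve at most $2^{K+\sum_tk_t}$ choices of $(\phi,\psi)$.

For each choice, grouping by $(t,j)$ gives independent centred variables bounded by $k_t$. The expected maximum of their absolute sum is at most
$$C\,\mathbb E\Big[\big(K+\textstyle\sum_tk_t\big)\,N\sum_tk_t^2\Big]^{1/2}.$$
Use Cauchy–Schwarz with $\mathbb Ek_t=N/K$ and $\mathbb Ek_t^2\le2N/K$, and sum over $a$. The result is at most $C|\mathcal O|(1/\gamma+1/N)^{1/2}$, which proves (13).

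**Step 4: the correspondence comes from a permutation.** For a subset $S\subseteq[K]$, apply (13) with
$$\psi_{ti}=\mathbf 1\{\widehat z_{ti}\in S\},\qquad\phi(a,b)=\mathbf 1\{h(\{a,b\})\cap S=\emptyset\}.$$
Their product vanishes on the observations satisfying (12). So the corresponding sum of $\psi_{ti}\bar\phi(Z_{ti})$ is $o(|\mathcal O|)$, uniformly in $S$.

Let $g(a)$ be a label that belongs to $h(\{a,b\})$ for the largest fraction $q_a$ of the blocks $b\ne a$. If $S$ is uniformly random and $\widehat z_{ti}\notin h(\{a,b\})$, then $\psi_{ti}\phi(a,b)=1$ with probability at least $1/8$. Hence $\mathbb E_S[\psi_{ti}\bar\phi(a)]\ge(1-q_a)/8$. With (10), this gives
$$K^{-1}\sum_a(1-q_a)=o(1).$$

A fitted label belongs to only $K$ cells, and $h$ is injective where nonempty. So $g$ is injective on $\{a:q_a>2/3\}$, which contains most blocks. Extend this restriction to a permutation. Then $h(\{a,b\})=\{g(a),g(b)\}$ for most pairs.

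Combining this with (10), (11) and (12) gives $d(\Theta,\widehat\Theta)\to0$ in probability. Since $d\le1$, the risk tends to zero. ∎
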